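# NONEXPANSIVE RESOLVENTS CHARACTERIZE CAT(0) SPACES AND ℝ-TREES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complete geodesic spaces in which the resolvent with perturbation $d^p$, $1<p<\infty$, is nonexpansive for every proper convex lower semicontinuous function. For $p=2$ they are exactly the CAT(0) spaces, which gives the converse of the theorem of Jost and Mayer. For $p\neq2$ they are exactly the $\mathbb R$-trees. No compactness, smoothness or convexity of the metric is assumed, and it suffices to test affine functions on geodesic segments. We also prove that an $\ell_2$-product of two nontrivial geodesic spaces has nonexpansive projections onto segments only if both factors are CAT(0). Finally, for $p\ne2$, Lipschitz constants sufficiently close to $1$ already force the space to be an $\mathbb R$-tree.

*Key words and phrases.* Resolvent, nonexpansive mapping, $p$-uniformly convex space, CAT(0) space, metric projection.

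*2020 Mathematics Subject Classification.* 47H09; 53C23; 51F30; 90C25.

## 1. INTRODUCTION

Let $X$ be a geodesic space. We call $f:X\to(-\infty,\infty]$ convex if any two points of its domain are joined by a geodesic along which $f$ is convex. When geodesics are unique, this is the usual definition. For $1<p<\infty$ and $\mu>0$, the resolvent of $f$ is

$$J^f_\mu(x)=\operatorname*{argmin}_{v\in X}\Big(f(v)+\frac{1}{p\mu^{p-1}}\,d(v,x)^p\Big).\tag{1.1}$$

The Proximal Point Algorithm (PPA) seeks a minimizer of $f$ by iterating this mapping. Jost [7] and Mayer [11] proved that $J^f_\mu$ is nonexpansive when $p=2$, $X$ is a complete CAT(0) space and $f$ is proper, convex and lower semicontinuous. Much of the theory of proximal and splitting methods in these spaces rests on this fact (see [1]).

Several authors have sought to carry this theory over to the $p$-uniformly convex spaces of Naor and Silberman [12]. These are the geodesic spaces in which, for some $c>0$,

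$$d(v,(1-t)x\oplus ty)^p\le(1-t)d(v,x)^p+t\,d(v,y)^p-\frac c2\,t(1-t)d(x,y)^p\tag{1.2}$$

for all $v,x,y\in X$ and $t\in[0,1]$. Kuwae [10] studied (1.1) in this setting, and Choi and Ji [5] studied the PPA. Izuchukwu, Ugwunnadi, Mewomo, Khan and Abbas based their analysis of the Halpern-type PPA on the following result.

**Theorem 1.1.** [6, Lemma 2.10] *In a $p$-uniformly convex space with $c\ge2$, the resolvent (1.1) of each proper convex lower semicontinuous function is nonexpansive.*

If $X$ has two distinct points, the hypothesis $c\ge2$ forces $p=c=2$. To see this, take $v=x$ in (1.2), and then take $v$ to be the midpoint of $x$ and $y$. So Theorem 1.1 does not reach beyond CAT(0) spaces, and it leaves open whether nonexpansiveness can hold anywhere else. We answer this question for all complete geodesic spaces. Our results are as follows.

1. In a complete geodesic space, all resolvents (1.1) of proper convex lower semicontinuous functions are nonexpansive if and only if either $p=2$ and the space is CAT(0), or the space is an $\mathbb R$-tree (Theorem 3.8).
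2. Replacing $d^p$ by $\varphi(d)$, where $\varphi$ is strictly convex and $C^1$ with $\varphi'(0)=0$, gives no example that is not CAT(0) (Theorem 3.6).
3. If the geodesic spaces $X$ and $Y$ each have at least two points, their $\ell_2$-product has nonexpansive projections onto all geodesic segments if and only if both are CAT(0) (Theorem 3.9).
4. For each $p\neq2$ there is $\delta_p>0$ such that a geodesic space whose resolvents are all $(1+\delta_p)$-Lipschitz is an $\mathbb R$-tree (Theorem 3.10). The best Lipschitz constant valid in all CAT(0) spaces is $p/(2\sqrt{p-1})$ (Lemma 3.7 and Example 4.1).

The linear model for these results is the theorem of Phelps [16], in the line of Blaschke and Kakutani: in dimension at least three, nonexpansive metric projections characterize inner product spaces. Ohta and Sturm [15] and Ohta [13] studied the related failure of contraction for gradient flows in normed spaces.

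The closest nonlinear work is that of Kell [8]. He related nonexpansive projections to symmetry of orthogonality, and obtained the CAT(0) condition for Busemann convex spaces under further hypotheses on their tangent cones. The idea of adding a Euclidean factor to exclude planar exceptions also comes from his work. Symmetry of the first variation of distance, and its use to derive evolution variational inequalities, are due to Ohta and Pálfia [14]. Our Lemma 3.2 is an instance of their argument. For a different characterization of CAT(0) spaces, by a four-point inequality, see Berg and Nikolaev [2].

The main difficulty is that we start with no curvature condition. The convexity of distance and the existence of symmetric angles must be derived from the resolvents. We then prove a Pythagorean inequality, and pass from it to Busemann convexity by projecting alternately onto two sides of a thin triangle.

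Section 2 collects the geometric background and the first consequences of nonexpansiveness. Section 3 contains the main results. Section 4 gives examples showing their sharpness.

## 2. PRELIMINARIES

### 2.1. Geometry of geodesic spaces

**Definition 2.1.** A *geodesic* is an isometric mapping $t\mapsto\gamma_t$ of a compact interval into $X$. A family $\mathcal G$ of geodesics is *full* if it joins every two points and is closed under restriction and isometric reparametrization. We write $[x,y]$ for any member of $\mathcal G$ from $x$ to $y$, and also for its image.

Except in the proof of Theorem 3.10, the reader may take $\mathcal G$ to be the family of all geodesics.

**Definition 2.2.** A geodesic space is *CAT(0)* if (1.2) holds with $p=c=2$. Equivalently, $t\mapsto d(z,\gamma_t)^2-t^2$ is convex for every point $z$ and every geodesic $\gamma$. A geodesic space is an *$\mathbb R$-tree* if any two points are joined by only one arc. Equivalently, it is uniquely geodesic and the three sides of every triangle have a common point.

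It suffices to check the CAT(0) inequality along a full family. Indeed, taking $z$ on another geodesic with the same endpoints shows that the two geodesics coincide. Every $\mathbb R$-tree is CAT(0).

**Proposition 2.3.** *Let $X$ be a CAT(0) space.*

(i) [4, Proposition II.1.11] *For $x,u,v,y\in X$ there is a quadrilateral $\bar x\bar u\bar v\bar y$ in the Euclidean plane with the same four side lengths as $xuvy$, and with $|\bar x-\bar v|\ge d(x,v)$ and $|\bar y-\bar u|\ge d(y,u)$.*

(ii) [1, Chapter 2] *If $X$ is complete, a proper convex lower semicontinuous function is bounded below by $-C(1+d(x_0,\cdot))$ for some $C$ and $x_0$. If it is also coercive, it attains its minimum.*

We also use the elementary fact that a mapping $F$ on a geodesic space is $L$-Lipschitz if $\limsup_{y\to x}d(Fx,Fy)/d(x,y)\le L$ at every point $x$.

### 2.2. Resolvents of segment functions

A *kernel* is a $C^1$ function $\varphi:[0,D)\to\mathbb R$ whose derivative $\psi=\varphi'$ is strictly increasing, with $\psi(0)=0$. Here $D\le\infty$, and all distances in $X$ are less than $D$. We extend $\psi$ as an odd function. The $\varphi$-resolvent of $f$ assigns to $x$ the set of minimizers of $f+\varphi(d(\cdot,x))$.

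For a geodesic $\gamma:I\to X$ and a number $\xi\neq0$, the associated *segment function* equals $-\xi t$ at $\gamma_t$ and $+\infty$ outside $\gamma(I)$. It is proper, convex and lower semicontinuous. Once $\gamma$ is fixed, we write

$$r_x(t)=d(x,\gamma_t),\qquad h_x(t)=\varphi(r_x(t)).$$

**Definition 2.4.** The pair $(X,\mathcal G)$ has *property $(N_\varphi)$* if, for every $\gamma:I\to X$ in $\mathcal G$ and every $\xi\ne0$, there is a $1$-Lipschitz function $T_\xi:X\to I$ such that $T_\xi x$ minimizes $h_x(t)-\xi t$ for each $x$.

In other words, the $\varphi$-resolvent of each segment function has a nonexpansive selection.

**Lemma 2.5.** *Let $g$ be continuous on an interval and let $\ell_0>0$. Suppose that $g$ has only one minimizer on each compact subinterval of length at most $\ell_0$. Then $g(m)<\max\{g(a),g(b)\}$ whenever $a<m<b$.*

*Proof.* Otherwise $g$ has an interior local maximum point $m'$. Since $g$ is not constant on any nondegenerate interval, there are $a'<m'<b'$ with $b'-a'\le\ell_0$ and a number $\alpha$ with $\max\{g(a'),g(b')\}<\alpha<g(m')$. Consider the closure of the component of $\{g>\alpha\}$ containing $m'$. Both of its endpoints minimize $g$ on it, a contradiction. □

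In the next three lemmas, $(X,\mathcal G)$ has property $(N_\varphi)$ and $\gamma\in\mathcal G$.

**Lemma 2.6** (Uniqueness). *For each $x\in X$ and $\xi\ne0$, the function $h_x(t)-\xi t$ has only one minimizer. Moreover, $h_x$ is convex.*

*Proof.* After reversing $\gamma$ if necessary, we may assume that $\xi>0$. Suppose that $a<b$ are minimizers, and restrict $\gamma$ to $[a,b]$. Since $r_x(a)<r_x(b)$, there is $\kappa\in(0,b-a)$ such that $r_x<r_x(b)$ on $[a,a+\kappa]$. Choose $y\in[x,\gamma_b]$ with $0<\delta:=d(x,y)<\min\{\kappa,r_x(b)\}$.

The function $R\mapsto\varphi(R)-\varphi((R-\delta)_+)$ is strictly increasing. Hence, for $t\in[a,a+\kappa]$,

$$h_x(t)-h_y(t)\le\varphi(r_x(t))-\varphi((r_x(t)-\delta)_+)<h_x(b)-h_y(b).$$

As $b$ is a minimizer for $x$, it follows that $h_y(t)-\xi t>h_y(b)-\xi b$ on $[a,a+\kappa]$. By compactness, this remains true when $\xi$ is replaced by a slightly smaller $\xi'>0$. Therefore $T_{\xi'}y>a+\kappa$. On the other hand, $T_{\xi'}x=a$. This contradicts $d(x,y)<\kappa$.

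If $h_x$ were not convex, it would lie above one of its chords at some point. For a nonzero $\xi$ close to the slope of that chord, $h_x(t)-\xi t$ would contradict Lemma 2.5. □

Thus $T_\xi x=t$ exactly when $\xi$ is a subgradient of $h_x$ at $t$.

**Lemma 2.7** (Projection). *Let $\pi(x)$ be the largest minimizer of $r_x$, and put $Px=\gamma_{\pi(x)}$. Then $\pi$ is $1$-Lipschitz and is constant on $[x,Px]$.*

*Proof.* For $\xi>0$ we have $T_\xi x\ge\pi(x)$, and every limit point of $T_\xi x$ as $\xi\downarrow0$ minimizes $r_x$. So $\pi=\lim_{\xi\downarrow0}T_\xi$ is $1$-Lipschitz.

If $y\in[x,Px]$, then $r_y(t)\ge r_x(t)-d(x,y)\ge d(y,Px)$. Equality holds throughout at $t=\pi(x)$, and it can hold only at minimizers of $r_x$. Hence $\pi(y)=\pi(x)$. □

**Lemma 2.8** (Convexity of distance). *Each $r_x$ is convex. If it is affine on a nondegenerate interval, its slope there is $0$ or $\pm1$.*

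*Proof.* This is clear if $x$ lies on $\gamma$. Otherwise $r=r_x$ is positive and Lipschitz. It is differentiable wherever $h_x$ is, and there $h_x'=\psi(r)r'$. It suffices to prove that $r'(a)\le r'(b)$ at interior points of differentiability $a<b$. Since $h_x$ is convex and $\gamma$ can be reversed, we need only treat the case in which both derivatives are positive.

Put $\xi=h_x'(a)$. As $0<\xi\le\psi(r(b))r'(b)$, there is $\sigma\in(0,r(b)]$ with

$$\psi(\sigma)r'(b)=\xi=\psi(r(a))r'(a).\tag{2.1}$$

Take $y\in[\gamma_b,x]$ with $d(y,\gamma_b)=\sigma$. Near $b$ we have $h_y(t)\ge\varphi(r(t)-d(x,y))$, with equality at $b$. The right side has derivative $\xi$ at $b$. Hence $T_\xi y=b$, while $T_\xi x=a$. It follows that $b-a\le d(x,y)=r(b)-\sigma$, and so

$$\sigma\le r(b)-(b-a)\le r(a).$$

Now (2.1) gives $r'(a)\le r'(b)$. If these are equal, then $\sigma=r(a)$, and therefore $r(b)-r(a)=b-a$. □

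## 3. RIGIDITY ANALYSIS

In Subsections 3.1 and 3.2, $(X,\mathcal G)$ has property $(N_\varphi)$ and all geodesics belong to $\mathcal G$.

### 3.1. Symmetry of angles

Let $\Sigma\subseteq[0,1]$ be the set of all values $|r_x'(t)|$, taken over all points $x$, all geodesics, and all interior points of differentiability $t$.

**Lemma 3.1.** (i) *If $\Sigma$ meets $(0,1)$, then*

$$\lim_{v\downarrow0}\frac{\psi^{-1}(kv)}{\psi^{-1}(v)}=k\quad\text{for every }k>0.\tag{3.1}$$

(ii) *Let $\beta,\eta$ be nonconstant geodesics starting from the same point at time $0$. There is $\theta=\angle(\beta,\eta)=\angle(\eta,\beta)\in[0,\pi]$ such that, for each $s>0$,*

$$d(\beta_s,\eta_t)\ge s-t\cos\theta\quad\text{for all }t,\tag{3.2}$$

$$d(\beta_s,\eta_t)=s-t\cos\theta+o(t)\quad\text{as }t\downarrow0.\tag{3.3}$$

*Proof.* By Lemma 2.8, the right derivatives

$$A(s)=\partial_t^+d(\beta_s,\eta_t)\big|_{t=0},\qquad B(t)=\partial_s^+d(\beta_s,\eta_t)\big|_{s=0}$$

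exist for $s,t>0$. By the triangle inequality, $A$ and $B$ are nonincreasing.

For $k\in[-1,1]$ put $G_s(k)=\psi^{-1}(k\psi(s))/s$. These functions of $k$ are odd and nondecreasing, and they fix $0$ and $\pm1$. By Helly's selection theorem, every sequence decreasing to $0$ has a subsequence $s_n$ along which $G_{s_n}$ converges pointwise. Let $G$ be any such limit. We claim that

$$B(t)\ge G(A(s))\quad\text{and}\quad A(s)\ge G(B(t))\qquad\text{for all }s,t>0.\tag{3.4}$$

Put $k=A(s)$, let $t$ be interior to the domain of $\eta$, and let $n$ be large. Consider the functions $T_\xi$ of the geodesic $\eta$, for nonzero $\xi$ slightly smaller than $k\psi(s_n)$. Since $A(s_n)\ge k$, we have $T_\xi\beta_{s_n}=0$. Direct minimization gives $T_\xi\eta_t=t+\psi^{-1}(\xi)$. Letting $\xi\uparrow k\psi(s_n)$, we obtain

$$d(\beta_{s_n},\eta_t)\ge t+s_nG_{s_n}(k).$$

Thus $B(t)\ge G(k)$. By convexity, $d(\beta_u,\eta_t)\ge t+uG(k)$ for all $u$. This inequality extends by continuity to the last parameter $t$ of $\eta$, so $B(t)\ge G(k)$ there too. Exchanging $\beta$ and $\eta$ completes the proof of (3.4).

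By (3.4), $G(G(k))\le k$. Since $G$ is nondecreasing, this implies $G(k)\le k$ for every number $k$ that occurs as some $A(s)$. If $k\in\Sigma$, both $k$ and $-k$ occur: take for $\eta$ either half of the geodesic at the point of differentiability. As $G$ is odd, $G(k)=k$. The limit $G$ was arbitrary, so $G_s(k)\to k$ as $s\downarrow0$ for every $k\in\Sigma$.

Suppose that $\Sigma$ meets $(0,1)$. By Lemma 2.8, some $r_x$ is strictly convex on an interval, so $\Sigma$ is uncountable. The numbers $k>0$ for which the limit relation in (3.1) holds form a multiplicative group containing $\Sigma\setminus\{0\}$. This group is therefore dense. By monotonicity of $\psi^{-1}$, it is all of $(0,\infty)$. This proves (i), and in this case $G$ is the identity.

If instead $\Sigma\subseteq\{0,1\}$, then $A(s),B(t)\in\{0,\pm1\}$, because one-sided derivatives of convex functions are limits of derivatives. In both cases $G$ fixes $A(s)$ and $B(t)$. So (3.4) gives $A(s)=B(t)$ for all $s,t$. Denote the common value by $-\cos\theta$. Then (3.3) holds, and convexity gives (3.2). □

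**Lemma 3.2.** *Let $\beta:[0,R]\to X$ start at $z$, and let $y\in X$. Then*

$$g(s)=d(\beta_s,y)^2-(s-d(z,y))^2$$

*is nondecreasing. In particular, if $d(z,y)\le R$, then*

$$\operatorname{dist}(y,\beta)^2\le d(\beta_R,y)^2-(R-d(z,y))^2.\tag{3.5}$$

*Proof.* Let $s>0$ and suppose that $e=d(\beta_s,y)>0$. Let $\theta$ be the angle at $\beta_s$ between $[\beta_s,y]$ and the part of $\beta$ leading back to $z$. By (3.2), $d(z,y)\ge s-e\cos\theta$. By (3.3) and the symmetry of angles, the left derivative of $d(\beta_s,y)$ is $\cos\theta$. Hence

$$g_-'(s)=2e\cos\theta-2(s-d(z,y))\ge0.$$

Since $g$ is Lipschitz, it is nondecreasing. The inequality $g(d(z,y))\le g(R)$ gives (3.5). □

Consequently, for two geodesics with the same initial point,

$$d(\beta_s,\eta_t)^2-(s-t)^2\quad\text{is nondecreasing in each of }s\text{ and }t.\tag{3.6}$$

### 3.2. Pythagorean inequality and Busemann convexity

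**Lemma 3.3** (Pythagorean inequality). *Let $\gamma$ be a geodesic, let $\pi$ be as in Lemma 2.7, and put $\rho(x)=\operatorname{dist}(x,\gamma)$. Then $F=(\pi,\rho):X\to\mathbb R^2$ is $1$-Lipschitz for the Euclidean norm. In particular,*

$$d(x,\gamma_t)^2\ge\rho(x)^2+(t-\pi(x))^2.\tag{3.7}$$

*Proof.* Let $\rho(x)\ge\rho(y)$ and $0<\varepsilon:=d(x,y)<\rho(x)$. Put $u=Px$, $v=Py$ and $\beta=[u,x]$. We first show that

$$0\le\Delta:=d(y,u)-\rho(y)\le2\varepsilon\sqrt{\varepsilon/\rho(x)}.\tag{3.8}$$

We may assume that $u\ne v$. Let $\eta=[u,y]$ and $\theta=\angle(\beta,\eta)$. By (3.2), $\varepsilon\ge\rho(x)-d(u,y)\cos\theta$. Therefore

$$\cos\theta\ge\frac{\rho(x)-\varepsilon}{\rho(x)+\varepsilon}>0,\qquad\sin\theta\le2\sqrt{\varepsilon/\rho(x)}.$$

By (3.3), $d(x,\eta_t)=\rho(x)-t\cos\theta+o(t)$. Applying (3.5) to the reverse of $\beta$ and the point $\eta_t$, we obtain

$$\operatorname{dist}(\eta_t,\beta)\le t\sin\theta+o(t).$$

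By Lemma 2.7, every point of $\beta$ is at distance at least $d(u,v)$ from $v$. Thus

$$d(\eta_t,v)\ge d(u,v)-t\sin\theta-o(t).$$

By (3.3), this means that $\cos\angle(\eta,[u,v])\le\sin\theta$. Now (3.2) and $d(u,v)\le\varepsilon$ give $\rho(y)=d(y,v)\ge d(y,u)-\varepsilon\sin\theta$. This proves (3.8).

Lemma 2.7 also gives $|\pi(x)-\pi(y)|\le\operatorname{dist}(y,\beta)$. Hence

$$(\pi(x)-\pi(y))^2+(\rho(x)-d(y,u))_+^2\le\varepsilon^2.$$

Indeed, this follows from (3.5) when $d(y,u)\le\rho(x)$, and from the Lipschitz property of $\pi$ otherwise. Consequently $|F(x)-F(y)|\le\varepsilon+\Delta$.

The mapping $F$ is Lipschitz, so its restriction to any geodesic is differentiable almost everywhere. By (3.8), the derivative has norm at most $1$ where $\rho>0$. At an interior point where $\rho=0$, the derivative of $\rho$ vanishes, and the same bound holds because $\pi$ is $1$-Lipschitz. Integration completes the proof. □

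**Lemma 3.4.** *Let $\beta,\eta:[0,R]\to X$ start at $z$, where $R>0$. Put $W(s)=d(\beta_s,\eta_s)$ and $w=W(R)$. Then*

$$W(s)\le\frac{s+2w}{R}\,w\qquad(0\le s\le R).$$

*Proof.* Let $q_0=\beta_R$, and obtain $q_1,q_2,\dots$ by projecting alternately onto $\eta$ and $\beta$. Put $R_n=d(z,q_n)$ and $a_n=d(q_n,q_{n+1})$. By (3.7),

$$a_n^2+R_{n+1}^2\le R_n^2,\qquad a_{n+1}^2+(R_n-R_{n+2})^2\le a_n^2.$$

In particular, $a_n\to0$ and $0\le R_n-R_{n+1}\le a_n\le a_0\le w$. The Cauchy–Schwarz inequality gives

$$a_{n+1}R_n=a_{n+1}(R_n-R_{n+2})+R_{n+2}\,a_{n+1}\le R_{n+1}a_n.$$

By induction, $a_n\le wR_n/R$. (If some $R_n$ vanishes, so do all later terms.)

By (3.6), $W$ is nondecreasing and $W(R_{n+1})\le a_n$. If $s\le R_n$ for all $n$, then $W(s)=0$. If $s>R_1$, then $s+w\ge R$, and the assertion follows from $W(s)\le w$. In the remaining case there is $n\ge0$ with $R_{n+2}<s\le R_{n+1}$, and

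$$W(s)\le a_n\le\frac{R_n}{R}\,w\le\frac{s+2w}{R}\,w.\qquad\square$$

**Lemma 3.5** (Busemann convexity). *Fix $z\in X$ and $\lambda\in(0,1)$. Let $x^\lambda$ be the point of $[z,x]$ at distance $\lambda d(z,x)$ from $z$. Then $x^\lambda$ does not depend on the choice of $[z,x]$, and*

$$d(x^\lambda,y^\lambda)\le\lambda\,d(x,y)\qquad(x,y\in X).$$

*Proof.* Put $R'=d(z,x)$, $R=d(z,y)$ and $\varepsilon=d(x,y)$, and suppose that $0<\lambda R'\le R\le R'$. Apply Lemma 3.4 to the initial parts of length $R$ of $[z,x]$ and $[z,y]$. By (3.6),

$$w^2\le\varepsilon^2-(R'-R)^2,\qquad d(x^\lambda,y^\lambda)^2\le\lambda^2(R'-R)^2+W(\lambda R')^2.$$

Lemma 3.4 gives $W(\lambda R')\le(\lambda+3\varepsilon/R)w$. Therefore

$$d(x^\lambda,y^\lambda)\le(\lambda+3\varepsilon/R)\,\varepsilon.$$

Taking $x=y$ proves independence of the choice. The estimate also shows that $x\mapsto x^\lambda$ has pointwise Lipschitz constant at most $\lambda$ away from $z$. At $z$ this is obvious, and the assertion follows. □

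### 3.3. The characterization

**Theorem 3.6.** *Let $\mathcal G$ be a full family of geodesics in $X$ and let $\varphi$ be a kernel. If $(X,\mathcal G)$ has property $(N_\varphi)$, then $X$ is a CAT(0) space. If, in addition, (3.1) fails, then $X$ is an $\mathbb R$-tree.*

*Proof.* By Lemma 3.5, members of $\mathcal G$ are determined by their endpoints. We may therefore write $\angle_y(x,z)=\angle([y,x],[y,z])$. Apply Lemma 3.5 with centre $y$, let the ratio tend to $0$, and use (3.3). For $x,x',z\ne y$, this gives

$$\big|d(y,x)\cos\angle_y(x,z)-d(y,x')\cos\angle_y(x',z)\big|\le d(x,x').$$

So $\angle_y(x,z)$ is continuous in $x\ne y$.

Let $\gamma\in\mathcal G$, let $z$ be a point outside $\gamma$, and put $r=r_z$. For $a<b$, put $x=\gamma_a$ and $y=\gamma_b$. Lemma 3.5 with centre $z$ and two applications of (3.2) give

$$\begin{aligned}\lambda(b-a)&\ge d(x^\lambda,y^\lambda)\\&\ge d(x^\lambda,y)-(1-\lambda)r(b)\cos\angle_y(x^\lambda,z)\\&\ge b-a-(1-\lambda)\big[r(a)\cos\angle_x(y,z)+r(b)\cos\angle_y(x^\lambda,z)\big].\end{aligned}$$

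Rearrange, divide by $1-\lambda$ and let $\lambda\uparrow1$. By (3.3), we obtain

$$b-a\le r(b)r_-'(b)-r(a)r_+'(a).$$

Thus $r(t)^2-t^2$ is convex. If $z$ lies on $\gamma$, this function is affine. Hence $X$ is CAT(0).

If (3.1) fails, then $\Sigma\subseteq\{0,1\}$ by Lemma 3.1(i). Each $r_z$ is convex, and it has only one minimizer by (3.7). Therefore $r_z(t)=\rho(z)+|t-\pi(z)|$. So the projection of $z$ onto any $[x,y]$ also lies on $[z,x]$ and $[z,y]$, and $X$ is an $\mathbb R$-tree. □

We turn to the converse. For $p=2$, part (i) below is the theorem of Jost and Mayer.

**Lemma 3.7.** *Let $X$ be a CAT(0) space and let $f$ be proper and convex. Let $u$ and $v$ belong to the $\varphi$-resolvent of $f$ at $x$ and $y$, respectively.*

(i) *If $\varphi(t)=t^p/(p\mu^{p-1})$ with $1<p<\infty$, then $d(u,v)\le\dfrac{p}{2\sqrt{p-1}}\,d(x,y)$.*

(ii) *If $X$ is an $\mathbb R$-tree and $\varphi$ is any kernel, then $d(u,v)\le d(x,y)$.*

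*Proof.* Assume that $\ell=d(u,v)>0$, and let $\gamma:[0,\ell]\to X$ run from $u$ to $v$. Compare $u$ with $\gamma_t$ and $v$ with $\gamma_{\ell-t}$ in the two minimization problems, and add. Since $f(\gamma_t)+f(\gamma_{\ell-t})\le f(u)+f(v)$, letting $t\downarrow0$ gives

$$(h_x)_+'(0)\ge(h_y)_-'(\ell).\tag{3.9}$$

(i) Take the quadrilateral of Proposition 2.3(i), and let $\bar\gamma$ join $\bar u$ to $\bar v$. The CAT(0) inequality gives $d(x,\gamma_t)\le|\bar x-\bar\gamma_t|$, with equality at $0$. Likewise $d(y,\gamma_t)\le|\bar y-\bar\gamma_t|$, with equality at $\ell$. So (3.9) also holds for the planar points. Put $j(q)=|q|^{p-2}q$, with $j(0)=0$, and

$$e=\bar v-\bar u,\qquad w=(\bar u-\bar x)-(\bar v-\bar y),\qquad n=j(\bar u-\bar x)-j(\bar v-\bar y).$$

Then $\langle n,e\rangle\ge0$ and $\bar y-\bar x=e+w$. We may assume that $w\ne0$, so that $n\neq0$.

For $q\ne0$, the symmetric matrix $H=|q|^{2-p}Dj(q)$ has eigenvalues $1$ and $p-1$. This gives the Kantorovich inequality

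$$p\langle Hw,w\rangle=|Hw|^2+(p-1)|w|^2\ge2\sqrt{p-1}\,|Hw||w|.$$

Integrate along the segment from $\bar v-\bar y$ to $\bar u-\bar x$, using continuity if it contains $0$. We obtain $\langle n,w\rangle\ge\kappa|n||w|$, where $\kappa=2\sqrt{p-1}/p$. The angle between $e$ and $w$ is therefore at most a right angle plus $\arccos\kappa$. Hence

$$d(x,y)^2=|e+w|^2\ge|e|^2-2\sqrt{1-\kappa^2}\,|e||w|+|w|^2\ge\kappa^2\ell^2.$$

(ii) Here $r_x(t)=\rho(x)+|t-\pi(x)|$, and similarly for $y$. If $\pi(x)>0$ and $\pi(y)<\ell$, the left side of (3.9) is negative and the right side is positive. So, by symmetry, we may assume that $\pi(x)=0$.

If $\pi(y)=\ell$, then $[x,y]$ contains $[u,v]$. If $\pi(y)<\ell$, then (3.9) reads $\psi(d(x,u))\ge\psi(d(y,v))$. In that case

$$d(x,y)\ge d(x,v)-d(y,v)=\ell+d(x,u)-d(y,v)\ge\ell.\qquad\square$$

**Theorem 3.8.** *Let $X$ be a complete geodesic space, let $1<p<\infty$ and let $\mu>0$. The following are equivalent.*

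(i) *For every proper convex lower semicontinuous $f$, the resolvent $J_\mu^f$ is a single-valued nonexpansive mapping on $X$.*

(ii) *For every segment function $f$, the resolvent $J_\mu^f$ has a nonexpansive selection.*

(iii) *Either $p=2$ and $X$ is CAT(0), or $X$ is an $\mathbb R$-tree.*

*The equivalence of* (ii) *and* (iii) *holds without completeness.*

*Proof.* Clearly (i) implies (ii). For the kernel in (1.1), the quotient in (3.1) equals $k^{1/(p-1)}$. Thus (ii) implies (iii) by Theorem 3.6.

Assume (iii). Lemma 3.7 shows that every resolvent is single-valued and nonexpansive wherever it is nonempty. For segment functions it is nonempty by compactness. For general $f$ it is nonempty when $X$ is complete, by Proposition 2.3(ii). □

### 3.4. Projections in product spaces

**Theorem 3.9.** *Let $X$ and $Y$ be geodesic spaces, each with at least two points. Give $X\times Y$ the metric $(d_X^2+d_Y^2)^{1/2}$. The metric projection onto every geodesic segment of $X\times Y$ has a nonexpansive selection if and only if $X$ and $Y$ are CAT(0).*

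*Proof.* A product of CAT(0) spaces is CAT(0), so sufficiency follows from Lemma 3.7(i) with $p=2$. For necessity, by symmetry and Theorem 3.6, it is enough to verify $(N_\varphi)$ in $X$ for $\varphi(t)=t^2/2$.

Identify a segment of $Y$ with $[-2\varepsilon,2\varepsilon]$. Fix $\xi\ne0$, and put $b=|\xi|/\varepsilon$ and $\ell_0=\varepsilon/b$. Let $\gamma:[0,\ell]\to X$ be a geodesic, and put $g_x(u)=h_x(u)-\xi u$.

First suppose that $\ell\le\ell_0$. The points $\Gamma_u=(\gamma_u,bu)$ form a geodesic segment of $X\times Y$. Let $t$ be any minimizer of $g_x$, and put $\hat x=(x,bt+\xi/b)$. Then

$$\tfrac12d(\hat x,\Gamma_u)^2=g_x(u)+\tfrac12b^2(u-t)^2+\text{constant}.$$

So $\Gamma_t$ is the only nearest point to $\hat x$ on this segment. If $t'$ minimizes $g_{x'}$, the hypothesis gives

$$(1+b^2)(t-t')^2\le d(x,x')^2+b^2(t-t')^2,$$

that is,

$$|t-t'|\le d(x,x').\tag{3.10}$$

Now let $\ell$ be arbitrary. By (3.10) with $x=x'$ and Lemma 2.5, $g_x$ decreases strictly up to a unique minimizer $Tx$ and increases strictly afterwards. Suppose that $d(x,x')<\ell_0$ and $Tx'-Tx>d(x,x')$. Choose a subinterval of $[Tx,Tx']$ whose length lies in $(d(x,x'),\ell_0]$. On it, $g_x$ and $g_{x'}$ are minimized at opposite endpoints, contrary to (3.10). Thus $T$ is locally $1$-Lipschitz, and hence $1$-Lipschitz. □

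### 3.5. Almost nonexpansive resolvents

Let $\Lambda_p(X)$ be the infimum of the numbers $L$ for which the resolvent (1.1) of every segment function has an $L$-Lipschitz selection. Since $\xi$ ranges over all nonzero numbers, $\Lambda_p(X)$ is independent of $\mu$ and is unchanged by rescaling the metric.

**Theorem 3.10.** (i) *For each $\varepsilon>0$ there is $\delta>0$ such that every geodesic space with $\Lambda_2(X)\le1+\delta$ satisfies (1.2), with $p=c=2$, up to the additive error $\varepsilon\operatorname{diam}\{v,x,y\}^2$.*

(ii) *For each $p\in(1,\infty)\setminus\{2\}$ there is $\delta_p>0$ such that every geodesic space with $\Lambda_p(X)\le1+\delta_p$ is an $\mathbb R$-tree.*

*Proof.* Let $X_n$ be pointed geodesic spaces with $\Lambda_p(X_n)\le1+1/n$, and let $X_\omega$ be their ultralimit along a nonprincipal ultrafilter (see [4, Chapter I.5]). The limits of geodesics form a full family $\mathcal G$ in $X_\omega$. For such a limit and a fixed $\xi\neq0$, the ultralimit of $(1+2/n)$-Lipschitz selections is a $1$-Lipschitz selection of minimizers. By Theorem 3.6, $X_\omega$ is CAT(0), and it is an $\mathbb R$-tree if $p\ne2$.

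(i) Otherwise we could rescale a sequence of violating triples to diameter $1$ and obtain a violating triple in $X_\omega$.

(ii) For two geodesics $\beta,\eta$ with the same initial point, write $W(s)=d(\beta_s,\eta_s)$. If $\delta_p$ is small enough, then

$$W(r)\le r\quad\Longrightarrow\quad W(s)\le s/2\ \text{ for all }s\in[r/4,r/2].\tag{3.11}$$

Otherwise, after rescaling to $r=1$, we would obtain two geodesics in an $\mathbb R$-tree with $W(1)\le1$ and $W(s)>0$ for some $s\le1/2$. This is impossible. Iterating (3.11) extends its conclusion to all $s\le r/2$.

Fix $m\in X$. Call two nonconstant geodesics starting at $m$ equivalent if $W(s)\le s/2$ for all small $s$. The triangle inequality and (3.11) show that this relation is transitive. Let $x\ne m$ and $d(x,x')\le d(m,x)/3$. Any geodesics $[m,x]$ and $[m,x']$ satisfy $W(r)\le2d(x,x')\le r$, where $r$ is the smaller of their lengths. So they are equivalent. Hence the class of $[m,x]$ is a well-defined, locally constant function of $x\in X\setminus\{m\}$.

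The two halves of a geodesic through $m$ have $W(s)=2s$ and are not equivalent. It follows that every path between two points contains every geodesic between them. Thus arcs are unique, and $X$ is an $\mathbb R$-tree. □

This argument does not determine the best $\delta_p$. By Lemma 3.7(i) applied to the plane, $1+\delta_p<p/(2\sqrt{p-1})$.

## 4. EXAMPLES

**Example 4.1** (The constant in Lemma 3.7(i) is optimal). Let $X=\mathbb R^2$ and $\mu=1$, and let $\gamma_t=te$ be a long segment with $e=(1,0)$. An interior value $t=T_\xi x$ solves $\langle j(te-x),e\rangle=\xi$. Hence

$$\nabla T_\xi(x)=\frac{He}{\langle He,e\rangle},$$

where $H$ is the matrix in the proof of Lemma 3.7 at $q=te-x$. Choose $x$ and $\xi$ so that $\langle q,e\rangle^2=|q|^2/p$. Then $|He|=\sqrt{p-1}$ and $\langle He,e\rangle=2(p-1)/p$. Thus $|\nabla T_\xi(x)|=p/(2\sqrt{p-1})$.

For a numerical instance, take $p=4$, $\xi=10$ and $t\in[0,10]$. The resolvent sends $(4,1)$ to $(6,0)$ and $(0,3)$ to $(1,0)$. It increases their distance from $\sqrt{20}$ to $5$.

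**Example 4.2** (Projections in $X$ alone are not enough). Let $X$ be a strictly convex non-Euclidean Radon plane, that is, a normed plane of this kind in which orthogonality is symmetric. All metric projections onto closed convex sets are nonexpansive [16], but $X$ is not CAT(0). So segment functions cannot be replaced by indicator functions in Theorem 3.8, and $Y$ cannot be a point in Theorem 3.9.

**Example 4.3** (Quasi-nonexpansiveness is not enough). Let $X$ be a closed ball of positive radius less than $\pi/4$ in the unit two-sphere, and let $\varphi(t)=\tan t\sin t$. Kimura and Kohsaka [9] showed that the corresponding resolvents do not increase the distance to minimizers. Since $X$ is not CAT(0), Theorem 3.6 shows that neither this kernel nor any other makes all resolvents nonexpansive. Outside CAT(0) spaces, a theory covering all convex functions must therefore rely on weaker properties, such as those studied in [3, 9].

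## REFERENCES

[1] M. Bačák, *Convex Analysis and Optimization in Hadamard Spaces*, De Gruyter, Berlin, 2014.

[2] I. D. Berg and I. G. Nikolaev, Quasilinearization and curvature of Aleksandrov spaces, *Geom. Dedicata*, **133** (2008), 195–218.

[3] A. Bërdëllima, F. Lauster and D. R. Luke, α-Firmly nonexpansive operators on metric spaces, arXiv:2104.11302.

[4] M. R. Bridson and A. Haefliger, *Metric Spaces of Non-Positive Curvature*, Springer, Berlin, 1999.

[5] B. J. Choi and U. C. Ji, The proximal point algorithm in uniformly convex metric spaces, *Commun. Korean Math. Soc.*, **31** (2016), 845–855.

[6] C. Izuchukwu, G. C. Ugwunnadi, O. T. Mewomo, A. R. Khan and M. Abbas, Proximal-type algorithms for split minimization problem in p-uniformly convex metric spaces, *Numer. Algorithms*, **82** (2019), 909–935.

[7] J. Jost, Convex functionals and generalized harmonic maps into spaces of non positive curvature, *Comment. Math. Helv.*, **70** (1995), 659–673.

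[8] M. Kell, Symmetric orthogonality and non-expansive projections in metric spaces, *Manuscripta Math.*, **161** (2020), 141–159.

[9] Y. Kimura and F. Kohsaka, The proximal point algorithm in geodesic spaces with curvature bounded above, arXiv:1704.05721.

[10] K. Kuwae, Resolvent flows for convex functionals and p-harmonic maps, *Anal. Geom. Metr. Spaces*, **3** (2015), 46–72.

[11] U. F. Mayer, Gradient flows on nonpositively curved metric spaces and harmonic maps, *Comm. Anal. Geom.*, **6** (1998), 199–253.

[12] A. Naor and L. Silberman, Poincaré inequalities, embeddings, and wild groups, *Compos. Math.*, **147** (2011), 1546–1572.

[13] S. Ohta, How does the contraction property fail for convex functions on normed spaces?, arXiv:2311.15152.

[14] S. Ohta and M. Pálfia, Gradient flows and a Trotter–Kato formula of semi-convex functions on CAT(1)-spaces, *Amer. J. Math.*, **139** (2017), 937–965.

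[15] S. Ohta and K.-T. Sturm, Non-contraction of heat flow on Minkowski spaces, *Arch. Ration. Mech. Anal.*, **204** (2012), 917–944.

[16] R. R. Phelps, Convex sets and nearest points, *Proc. Amer. Math. Soc.*, **8** (1957), 790–797.
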